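# One analytic laser pulse identifies the potential and the dipole moment of a confined system at all but countably many times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the propagator of $-\Delta+V+\varepsilon(t)\mu$ at one time $T$, for one fixed laser field $\varepsilon$, determines the potential $V$ and the dipole moment $\mu$. The configuration space is any bounded domain, with Dirichlet conditions, or any compact connected manifold. We prove that, for $T$ outside a countable set depending only on this space, every nonconstant analytic field determines every bounded real pair $(V,\mu)$ up to additive constants. So does every absolutely continuous field with $\varepsilon(0)\ne\varepsilon(T)$. For the latter fields and for pairs continuous up to the boundary, one generic initial state suffices. Under a mild condition on the domain, the inversion of the full propagator is then Lipschitz stable in a commutator norm. The exceptional times cannot be removed.

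## I. Introduction

Laser fields are used both to steer quantum systems and to learn their Hamiltonians. For systems with finitely many levels, identifiability results are available when the experiment can be repeated with arbitrary fields [2]. Laurent, Rabitz, Salomon and Turinici [1] asked what can be done with a single fixed field. They studied the map sending the free Hamiltonian and the dipole moment to the final propagator, with the aim of identifying a unique pair, and gave a local inversion result and Newton algorithms. For matrices, this map is never globally injective: when the dipole vanishes, any energy level can be shifted by $2\pi/T$.

These matrices are truncations of Schrödinger operators, for which the same question can be asked. On bounded domains, Baudouin and Puel [3] recover a potential from boundary measurements taken over a time interval. Caro and Ruiz [4], [5] proved that the propagator at a single time determines a super-exponentially decaying time-dependent potential on $\mathbb R^d$, $d\ge2$. Weaker decay suffices for time-independent potentials [6], [7]. Stability is studied in [8], and scattering data in [9]. In the setting of [4]–[9], waves can escape to infinity. In a confined system they return arbitrarily often, and the analogue of [4] is false (Section VI). We know of no earlier result of this type for a laser-driven system with discrete spectrum.

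Here we treat confined systems, with no smallness assumption. For a bounded domain or a compact manifold, and for $T$ outside a countable set, we obtain three results.

1. The propagator determines every bounded pair $(V,\mu)$ up to constants. The field may be absolutely continuous with $\varepsilon(0)\neq\varepsilon(T)$, or smooth with some nonzero derivative at an endpoint. In particular, an analytic field identifies the pair if and only if it is nonconstant.
2. For fields of the first kind and continuous pairs, the inversion is globally Lipschitz stable on bounded sets, in a commutator norm. This holds for instance on compact manifolds and on Lipschitz domains.
3. For fields of the first kind and continuous pairs, the image of one generic initial state determines the pair.

The exceptional times depend neither on the field nor on the pair. The first result also holds over a known singular or unbounded background, such as a Coulomb Hamiltonian or a trap, if the unknowns range over a separable space of bounded functions. Smooth pulses vanishing to infinite order at both ends are covered only generically.

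The proof compares the two ends of the time interval. If two systems have the same propagator, their difference at time $0$ must be carried onto their difference at time $T$, up to an operator that varies continuously under the free evolution. We show that such a revival can occur at only countably many times. Determining Taylor coefficients at the endpoints is analogous to the boundary determination of Kohn and Vogelius [10]. The counting argument is close in spirit to one of Eggleston [11] on sequences with bounded ratios. The use of one rough input in place of many appears in [12].

Section II formulates the problem and Section III proves uniqueness. Section IV treats stability and the case of one state. Section V draws a consequence for numerical methods, and Section VI gives examples.

We use the following notation. The space of bounded operators on $L^2(\Omega)$ is $\mathcal B$, with norm $\|\cdot\|$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Functions are identified with multiplication operators, and $\operatorname{osc}f=\sup f-\inf f$. Spaces of vector-valued functions are Bochner spaces. Integrals containing propagators are taken in the strong sense.

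## II. Setting of the problem

Let $\Omega$ be a connected smooth Riemannian manifold of dimension $d\geq1$, without boundary and not necessarily complete. Any domain of $\mathbb R^d$ is allowed. Let $H$ be a known self-adjoint operator on $L^2(\Omega)$ that extends $-\Delta+V_0$ on $C_c^\infty(\Omega)$, where $V_0\in L^2_{loc}$ is real. The unknowns belong to a closed subspace $X$ of $L^\infty(\Omega;\mathbb R)$ containing the constants. Throughout, one of the following is assumed.

- **(C)** $\Omega$ is a bounded domain of $\mathbb R^d$ and $H$ is the Dirichlet Laplacian, or $\Omega$ is compact and $H=-\Delta$. The space $X$ may be all of $L^\infty$.
- **(S)** $X$ is separable, while $\Omega$ and $H$ are arbitrary.

In case (C), the choice $X=C(\overline\Omega)$ satisfies (S) as well.

For $q\in L^1(0,T;X)$, the propagator solves
$$i\dot U(t)=[H+q(t)]U(t),\qquad U(0)=Id.$$
A laser field $\varepsilon$ corresponds to $q(t)=V+\varepsilon(t)\mu$, and we set
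$$\varphi:X\times X\to\mathcal B,\qquad (V,\mu)\mapsto U(T).$$
Adding constants to $V$ and $\mu$ multiplies $U(T)$ by a phase. The question is whether this is the only ambiguity. We consider two conditions on the field.

- **(F1)** $\varepsilon\in W^{1,1}(0,T)$ and $\varepsilon(0)\ne\varepsilon(T)$.
- **(F2)** For some $k\ge1$, $\varepsilon\in W^{k+1,1}(0,T)$ and $(\varepsilon^{(k)}(0),\varepsilon^{(k)}(T))\ne(0,0)$.

Every nonconstant field that is real analytic on $[0,T]$ satisfies (F2).

If $q\in W^{1,1}(0,T;X)$, then $U(t)D(H)=D(H)$ and the energy identity holds:
$$U(t)^*[H+q(t)]U(t)=H+q(0)+K(t),\qquad K(t)=\int_0^tU^*\dot q\,U\,d\tau.\tag{1}$$
This is classical for $q\in C^1$ [13]. The general case follows by approximation, because $U$ and $K$ converge in norm and $H$ is closed. In particular, for $U=U(T)$,
$$[H,U]=Uq(0)-q(T)U+UK(T).\tag{2}$$
A natural norm on the data is therefore
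$$\|A\|_H=\|A\|+\|[H,A]\|.$$
By (2) and the Dyson series, $q\mapsto U(T)$ is smooth from $W^{1,1}(0,T;X)$ to this norm, and Lipschitz on bounded sets.

When two potentials $q_1,q_2$ are given, $U_1,U_2$ are their propagators, $H_j(t)=H+q_j(t)$ and $r=q_1-q_2$.

## III. Global identification result

### A. An identity between the endpoints

Put $\alpha_s(A)=e^{isH}Ae^{-isH}$ and
$$\mathcal C=\{A\in\mathcal B:\ \|\alpha_s(A)-A\|\to0\text{ as }s\to0\}.$$
This is a closed $*$-algebra, familiar from commutator theory [14]. It contains the operators $e^{itH}$. The interaction propagator $\Gamma(t)=e^{itH}U(t)$ solves $i\dot\Gamma=\alpha_t(q(t))\Gamma$ and is norm continuous.

**Lemma 1.** *Let $q_1,q_2\in L^1(0,T;X)$ and $G\in L^1(0,T;\mathcal B)$. Then $U_j(t)$ and $\int_0^tU_1^*GU_2\,d\tau$ belong to $\mathcal C$.*

*Proof.* For constant $G$, the operator $I=\int_a^b\alpha_\tau(G)\,d\tau$ satisfies $\|\alpha_s(I)-I\|\le2|s|\,\|G\|$. Approximation by step functions then gives
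$$\int_0^tP(\tau)\,\alpha_\tau(G(\tau))\,Q(\tau)\,d\tau\in\mathcal C$$
for all norm continuous $P,Q:[0,T]\to\mathcal C$. Hence the Picard iterates of $\Gamma_j$ take values in $\mathcal C$, and so do $\Gamma_j$ and $U_j$. Finally, $U_1^*GU_2=\Gamma_1^*\alpha_\tau(G)\Gamma_2$. ∎

**Proposition 2.** *Let $k\ge0$ and $q_1,q_2\in W^{k+1,1}(0,T;X)$. Suppose that $U_1(T)=\zeta U_2(T)$ with $|\zeta|=1$, and that $r^{(l)}(0)=r^{(l)}(T)=0$ for $l<k$. Then*
$$r^{(k)}(T)\,U_1(T)-U_1(T)\,r^{(k)}(0)\in\mathcal C.$$

*Proof.* Say that $Z:[0,T]\to\mathcal B$ has source $G\in L^1(0,T;\mathcal B)$ if
$$Y(t):=U_1(t)^*Z(t)U_2(t)=Z(0)-i\int_0^tU_1^*GU_2\,d\tau.\tag{3}$$
If $Z(0)$ is scalar, then $Y$ is a norm continuous path in $\mathcal C$ by Lemma 1. Thus $Z=\alpha_{-t}(\Gamma_1Y\Gamma_2^*)$ is norm continuous.

Suppose in addition that $G\in W^{1,1}$. Define $Z'$, as a form on $D(H)$, by
$$iZ'=H_1Z-ZH_2+G.\tag{4}$$
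By (3), this is the weak derivative of $Z$. Set $\tilde H_j=U_j^*H_jU_j$ and $\tilde G=U_1^*GU_2$, so that
$$iU_1^*Z'U_2=\tilde H_1Y-Y\tilde H_2+\tilde G.$$
We differentiate this form on $D(H)$, using (1), $\dot Y=-i\tilde G$ and
$$\tfrac{d}{dt}\tilde G=i(\tilde H_1\tilde G-\tilde G\tilde H_2)+U_1^*\dot GU_2.$$
The unbounded terms cancel, and the derivative is $U_1^*G'U_2$, where
$$G'=\dot G+\dot q_1Z-Z\dot q_2.$$
The form $Z'(0)$ is bounded because $Z(0)$ is scalar. So $Z'$ takes values in $\mathcal B$ and has source $G'$. If $Z'(0)=0$, then $Z'$ is norm continuous and $Z$ is of class $C^1$ in norm.

We apply this repeatedly to $W=U_1U_2^*$. It has source $0$, with $W(0)=Id$ and $W(T)=\zeta\,Id$. Suppose, for some $m\le k$, that $W\in C^m$, that its derivatives of orders $1,\dots,m$ vanish at both endpoints, and that $Z=W^{(m)}$ has source
$$G_m=\sum_{l=1}^m\binom ml\left(q_1^{(l)}W^{(m-l)}-W^{(m-l)}q_2^{(l)}\right).$$
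This is true for $m=0$. We have $G_m\in W^{1,1}$, and by Leibniz's rule $Z'$ has source $G_{m+1}$. By (4),
$$iZ'(0)=r^{(m)}(0),\qquad iZ'(T)=\zeta\,r^{(m)}(T).$$
If $m<k$, both values vanish and the induction continues. If $m=k$, formula (3) for $Z'$ and Lemma 1 give
$$\zeta\,U_1(T)^*r^{(k)}(T)U_2(T)-r^{(k)}(0)\in\mathcal C.$$
Multiplying on the left by $U_1(T)\in\mathcal C$ concludes the proof. ∎

### B. Nonconstant potentials move discontinuously

We measure the failure of continuity with seminorms $p_s$ and difference operators $D_s$, for $0<s\le1$:
$$
\begin{aligned}
&\text{case (S):}&&p_s(A)=\|A\|,&&D_s=\alpha_s-1;\\
&\text{case (C):}&&p_s(A)=s^{d/2}\|Ae^{-s^2H}\|_{HS},&&D_s=(\alpha_s-1)\int_0^1\alpha_{s\sigma}\,d\sigma.
\end{aligned}
$$
In case (C), let $(\phi_n)$ be an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_n\geq0$. The diagonal of the heat kernel is $O(t^{-d/2})$ for small $t$, uniformly on $\Omega$. Hence
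$$p_s(f)\le C\|f\|_{L^2},\qquad \#\{n:\lambda_n\le\lambda\}\le C\lambda^{d/2}\quad(\lambda\ge1).\tag{5}$$

In both cases,
$$p_s(\alpha_t(A))=p_s(A),\qquad p_s(BA)\le\|B\|\,p_s(A),\qquad p_s(A)\le C_0\|A\|,$$
and $p_s(D_sA)\le2p_s(A)$. With limits taken as $s\to0$, define
$$\bar p(A)=\limsup p_s(A),\qquad \gamma(A)=\limsup p_s(D_sA),$$
$$\beta(A)=\liminf p_s\big((\alpha_s-1)D_sA\big).$$
The seminorm $\gamma$ vanishes on $\mathcal C$. Moreover $\gamma\le2\bar p$ and $|\beta(A)-\beta(B)|\le4\bar p(A-B)$.

**Lemma 3.** *Let $Z\in\mathcal C$ or $Z\in L^\infty(\Omega)$. Then, uniformly in $A\in\mathcal B$,*
$$p_s(AZ)\le\|Z\|\,p_s(A)+\|A\|\,o(1),\qquad p_s(Z^*)=p_s(Z)+o(1).$$
*If $Q\in\mathcal C$ is unitary, then $\beta(Q^*AQ)=\beta(A)$ and $\gamma(QA)=\gamma(A)$.*

*Proof.* The first assertion is obvious in case (S). In case (C) it follows from
$$s^{d/2}\|[Z,e^{-s^2H}]\|_{HS}\to0.\tag{6}$$
Suppose first that
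$$\|(H-\lambda_n)Z\phi_n\|^2+\|(H-\lambda_n)Z^*\phi_n\|^2\le C(1+\lambda_n).$$
With $Z_{mn}=\langle\phi_m,Z\phi_n\rangle$, the square of the left side of (6) is at most
$$s^{d+4}\sum_{m,n}|Z_{mn}|^2(\lambda_m-\lambda_n)^2\left(e^{-2s^2\lambda_m}+e^{-2s^2\lambda_n}\right)\le Cs^{d+4}\sum_n(1+\lambda_n)e^{-2s^2\lambda_n}.$$
This is $O(s^2)$ by (5).

The hypothesis holds for $Z\in C_c^\infty(\Omega)$, since $\|\nabla\phi_n\|^2=\lambda_n$. By (5) and density in $L^2$, (6) follows for all $Z\in L^\infty$. The hypothesis also holds for $\tau^{-1}\int_0^\tau\alpha_t(Z)\,dt$, whose commutator with $H$ is bounded. For $Z\in\mathcal C$ these averages tend to $Z$ in norm, which gives (6).

The last assertion follows from the first, because $\alpha_{s\sigma}(Q)\to Q$ in norm, uniformly for bounded $\sigma$. ∎

We shall use the geometrical optics construction. Let $S(y,x)$ and $a(y,x)$ be smooth and real, with $a(y,\cdot)$ compactly supported in $\Omega$ and $\|a(0,\cdot)\|_{L^2}=1$. Suppose that, near the support of $a$,
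$$\partial_yS+|\nabla S|^2=0,\qquad \partial_ya+2\nabla S\cdot\nabla a+a\Delta S=0.\tag{7}$$
Then $u(t)=a(t/h)e^{iS(t/h)/h}$ satisfies $(i\partial_t-H)u=(\Delta a-V_0a)e^{iS/h}$, which is bounded in $L^2$. By Duhamel's formula, $e^{-ihyH}u(0)=u(hy)+O(h)$. Thus, with $\psi=u(0)$ and $f\in L^\infty$,
$$\langle\psi,\alpha_{hy}(f)\psi\rangle=F(y)+O(h),\qquad F(y)=\int_\Omega f\,a(y)^2,\tag{8}$$
on any compact interval containing $0$ on which (7) holds.

**Lemma 4.** *If $f\in X$ is not constant, then $\beta(f)>0$.*

*Proof.* **Choice of test states.** Take a chart with image in $(0,2\pi)^d$. Solve (7) by characteristics for $|y|\le y_0$, with $S(0,x)=\xi\cdot x$, $|\xi|\le2$, and with $a(0)=a_0$ supported in the chart. Write $\psi_{h,\xi}$ and $F_\xi$ for the objects in (8). Then $F_\xi(y)$ is smooth in $(\xi,y)$, and
$$F_\xi'(0)=-2\int f\operatorname{div}\big(a_0^2\,\nabla(\xi\cdot x)\big).$$
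The vector fields $a_0^2\nabla(\xi\cdot x)$ span all test vector fields in the chart. Since $\Omega$ is connected and $f$ is not constant, we can choose the chart, $a_0$ and a unit vector $\xi_0$ with $F_{\xi_0}'(0)\ne0$. There are then $y_1\in(0,y_0)$, $c>0$ and a closed ball $\Xi$ around $\xi_0$ such that
$$|F_\xi(y_1)-F_\xi(0)|\ge c\qquad(\xi\in\Xi).\tag{9}$$

Write
$$N_s=(\alpha_s-1)D_sf=\int\alpha_{s\sigma}(f)\,d\nu(\sigma).$$
The measure $\nu$ has compact support. Its Fourier transform is $(e^{i\omega}-1)^2$ or $(e^{i\omega}-1)^3/(i\omega)$, and vanishes only on $2\pi\mathbb Z$.

Suppose that $p_s(N_s)\to0$ along a sequence $s\to0$. Fix $v>0$ and put $h=s/v$. We claim that there are $\xi(s)\in\Xi$ such that, along this sequence,
$$\int_{\mathbb R}e^{-|\tau|}\,\|\alpha_{s\tau}(N_s)\psi_{h,\xi(s)}\|^2\,d\tau\to0.\tag{10}$$
In case (S), any choice works. In case (C), consider the points of $\Xi\cap h\mathbb Z^d$, whose number is of order $h^{-d}$. Bessel's inequality gives $\sum_\xi\|L\psi_{h,\xi}\|^2\le C\|L\|_{HS}^2$. Also $\|H\psi_{h,\xi}\|\le Ch^{-2}$. Splitting the spectrum of $H$ at $Ms^{-2}$, we obtain for every $L\in\mathcal B$ and $M\geq1$
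$$\operatorname{mean}_\xi\|L\psi_{h,\xi}\|^2\le C_v\left(e^{2M}p_s(L)^2+M^{-2}\|L\|^2\right).$$
Apply this to $L=\alpha_{s\tau}(N_s)$ and integrate against $e^{-|\tau|}$. Letting $s\to0$ and then $M\to\infty$ shows that the mean over $\xi$ of the integral in (10) tends to zero. This proves the claim.

**Passage to the limit.** Along a subsequence, $\xi(s)\to\xi\in\Xi$, and the functions
$$w_s(\sigma)=\langle\psi_{h,\xi(s)},\alpha_{s\sigma}(f)\psi_{h,\xi(s)}\rangle$$
converge weakly-$*$ in $L^\infty(\mathbb R)$ to some $w$ with $\|w\|_\infty\le\|f\|_\infty$. By (8), $w(\sigma)=F_\xi(v\sigma)$ for $|v\sigma|\le y_0$. By (10), $\int w(\cdot+\sigma)\,d\nu(\sigma)=0$, so $\hat w$ is supported in $2\pi\mathbb Z$.

Fix a Schwartz function $\kappa$ of integral one, with $\hat\kappa$ supported in $[-1,1]$. The function $w*\kappa$ is bounded and its Fourier transform is supported at the origin. It is therefore constant. On the other hand, for $y=0$ and $y=y_1$,
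$$(w*\kappa)(y/v)=F_\xi(y)+o(1)\qquad(v\to0),$$
uniformly in $\xi\in\Xi$. For small $v$ this contradicts (9). ∎

### C. Revivals occur at countably many times

**Proposition 5.** *There is a countable set $E$ such that, for every $T\notin E$, every $q\in L^1(0,T;X)$ and all $f,g\in X$,*
$$\max\{\beta(f),\beta(g)\}\le2\,\gamma\big(g\,U(T)-U(T)f\big).\tag{11}$$
*In particular, $gU(T)-U(T)f\in\mathcal C$ only if $f$ and $g$ are constant. The set $E$ depends only on $\Omega$ in case (C), and only on $H$ and $X$ in case (S).*

*Proof.* In case (C) we take $X=L^\infty$. Put $Q=U(T)e^{iTH}\in\mathcal C$, so that
$$U(T)^*g\,U(T)=\alpha_T(Q^*gQ).$$
Let $\mathcal S$ be the set of all operators $Q^*gQ$, as $T$, $q$ and $g$ vary. It contains $X$. By Lemma 3, it suffices to prove that, outside a countable set of times,
$$\max\{\beta(A),\beta(B)\}\le2\,\gamma(\alpha_T(B)-A)\qquad\text{for all }A,B\in\mathcal S.\tag{12}$$

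**The set $\mathcal S$ is separable for $\bar p$.** Translate $q$ to $(-T,0)$ and extend it by zero to the left. Enlarging $T$ then leaves $Q$ unchanged, so any two potentials can be compared on a common interval.

In case (S), Duhamel's formula gives $\|Q-Q'\|\le\int\|q-q'\|_\infty\,dt$. The assertion follows because $L^1(-\infty,0;X)\times X$ is separable.

In case (C), Duhamel's formula, Lemma 3, Fatou's lemma and (5) give
$$\bar p(Q-Q')\le C\int\|q-q'\|_{L^2}\,dt.$$
Using Lemma 3 again,
$$\bar p(Q^*gQ-Q'^*g'Q')\le(\|g\|_\infty+\|g'\|_\infty)\,\bar p(Q-Q')+C\|g-g'\|_{L^2}.$$
Since $L^1(-\infty,0;L^2)\times L^2$ is separable, so is the part of $\mathcal S$ with $\|g\|_\infty\le n$, for each $n$.

**Counting.** Let $A,B$ belong to a countable dense subset of $\mathcal S$. For a positive rational $\eta<\frac12\max\{\beta(A),\beta(B)\}$ and an integer $n\geq1$, put $R_T=\alpha_T(B)-A$ and
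$$E_{A,B,\eta,n}=\{T>0:\ p_s(D_sR_T)\le\eta\ \text{ for all }s\le1/n\}.$$
Suppose that this set contains $T$ and $T+s$, with $0<s\le1/n$. We have
$$R_{T+s}-R_T=\alpha_T(\alpha_s-1)B,\qquad R_{T+s}-\alpha_s(R_T)=(\alpha_s-1)A.$$
Applying $p_s\circ D_s$, with this same $s$, gives
$$p_s\big((\alpha_s-1)D_sA\big)\le2\eta,\qquad p_s\big((\alpha_s-1)D_sB\big)\le2\eta.$$
By the choice of $\eta$, this is impossible for all sufficiently small $s$. So the points of $E_{A,B,\eta,n}$ are uniformly separated, and the set is countable.

Let $E$ be the union of these countably many sets. For $T\notin E$, (12) holds on the dense subset. Both sides are Lipschitz for $\bar p$, so it holds on $\mathcal S$. The statement about constants follows from Lemma 4. ∎

When (C) and (S) both hold, $E$ denotes from now on the union of the two exceptional sets.

### D. Uniqueness

**Theorem 1.** *Assume (C) or (S), and let $T\notin E$.*

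*(a) Let $k\geq0$ and $q_1,q_2\in W^{k+1,1}(0,T;X)$. If $U_1(T)$ and $U_2(T)$ agree up to a phase, then $r^{(l)}(0)$ and $r^{(l)}(T)$ are constant on $\Omega$ for $0\le l\le k$. If moreover $q_1,q_2:[0,T]\to X$ are real analytic, then $q_1-q_2$ depends on time only.*

*(b) Let $\varepsilon$ satisfy (F1) or (F2). If $\varphi(V_1,\mu_1)$ and $\varphi(V_2,\mu_2)$ agree up to a phase, then $V_1-V_2$ and $\mu_1-\mu_2$ are constant.*

*Proof.* (a) Fix a continuous linear form $\ell$ on $X$ with $\ell(1)=1$. Replacing $q_2(t)$ by $q_2(t)+\ell(r(t))$ changes $U_2(T)$ by a phase. We may thus assume that $\ell(r(t))=0$ for all $t$.

Let $l\le k$, and suppose that the derivatives of $r$ of order less than $l$ vanish at both endpoints. By Propositions 2 and 5, $r^{(l)}(0)$ and $r^{(l)}(T)$ are constant. They lie in $\ker\ell$, so they vanish. This proves the first statement by induction. In the analytic case, the whole Taylor series of $r$ at $0$ vanishes.

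(b) Here $r=V_1-V_2+\varepsilon(t)(\mu_1-\mu_2)$. Under (F1), consider $r(T)-r(0)$. Under (F2), consider $r^{(k)}$ at an endpoint where $\varepsilon^{(k)}\ne0$. In both cases (a) shows that $\mu_1-\mu_2$ is constant. Since $r(0)$ is constant, so is $V_1-V_2$. ∎

*Remark 1.* The measurement may be delayed. Suppose that $\varepsilon\in W^{1,1}(0,T)$ vanishes on $[\tau,T]$ and satisfies (F2) on $[0,\tau]$, as does a pulse with a $\sin^2$ envelope. If $T\notin E$, part (a) with $k=0$ determines $V$ up to a constant, hence $U(\tau)$ up to a phase. If also $\tau\notin E$, part (b) determines $\mu$.

*Remark 2.* Let $T\notin E$ and let $Y\subset X$ be $\sigma$-compact, for example the Hölder functions in case (C). The conclusion of (b) then holds on $Y\times Y$ for a residual set of fields in $L^2(0,T)$. It also holds for a residual set of smooth fields vanishing to infinite order at both ends.

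Indeed, the quadruples in $Y^4$ whose two differences are not both constant form a countable union of compact sets. The fields that separate all quadruples in one such set, modulo phases, form an open subset of $L^1$. By Theorem 1 it contains the nonconstant polynomials, which gives density in $L^2$. If $\varepsilon_0$ is flat at both ends, it also contains $\varepsilon_0+\eta t^k(T-t)^k$ for all $\eta\ne0$ and $k\geq1$. This field is a $C^{k-1}$ limit of flat fields, which gives the second density statement.

We do not know whether (b) holds for each individual nonzero flat pulse.

## IV. Stability and identification from one state

Let $q_1,q_2\in W^{1,1}(0,T;X)$ and $A=U_1(T)-U_2(T)$. Subtracting the two identities (2) and using Lemma 1, we get
$$r(T)U_1(T)-U_1(T)r(0)\equiv Aq_2(0)-q_2(T)A-[H,A]\pmod{\mathcal C}.\tag{13}$$
Both results of this section combine (13) with (11).

### A. Lipschitz stability

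We use the following condition, which holds for convex domains and for bounded Lipschitz domains.

- **(G)** $\Omega$ is a compact manifold, or a domain of $\mathbb R^d$ in which any two points are joined by a polygonal line with a uniformly bounded number of segments.

**Theorem 2.** *Assume (S) and (G), and that $X$ consists of continuous functions. Let $T\notin E$ and let $\varepsilon$ satisfy (F1). Then*
$$\operatorname{osc}(V_1-V_2)+\operatorname{osc}(\mu_1-\mu_2)\le C\,(1+\|V_2\|_\infty+\|\mu_2\|_\infty)\,\|\varphi(V_1,\mu_1)-\varphi(V_2,\mu_2)\|_H,$$
*where $C$ depends only on $\Omega$, $\varepsilon(0)$ and $\varepsilon(T)$.*

*Proof.* We use the seminorms of case (S), and first make Lemma 4 quantitative.

In a domain, let $[x,x']\subset\Omega$ be a segment. Take $S(y,z)=\xi\cdot z-|\xi|^2y$ with $\xi=(x'-x)/2$. On a compact manifold, let $x,x'$ be closer than half the injectivity radius. Choose $o$ so that $x$ is the midpoint of the geodesic from $o$ to $x'$, and take $S(y,z)=\operatorname{dist}(o,z)^2/(4(y+1))$.

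In both cases the characteristics of (7) carry $x$ to $x'$ at $y=1$. Apply (8) with $h=s$, and then shrink the support of $a(0)$ to $x$. For $f\in X$, this gives
$$\liminf_{s\to0}\|(\alpha_s-1)f\|\ge|f(x')-f(x)|.$$
By (G), any two points are connected by at most $n$ such steps, with $n$ depending only on $\Omega$. The lower limit is thus at least $n^{-1}\operatorname{osc}f$.

For every integer $j\geq1$,
$$\alpha_s^j(f)-f=j(\alpha_s-1)f+\sum_{i=0}^{j-1}(\alpha_s^i-1)(\alpha_s-1)f.$$
The left side has norm at most $\operatorname{osc}f$, so
$$j\,\|(\alpha_s-1)f\|\le\operatorname{osc}f+\tfrac12j^2\,\|(\alpha_s-1)^2f\|.$$
Taking $j=2n$ gives $\beta(f)\ge\operatorname{osc}f/(2n^2)$.

Now (11) and (13) yield
$$\max\{\operatorname{osc}r(0),\operatorname{osc}r(T)\}\le8n^2\,(1+\|q_2(0)\|_\infty+\|q_2(T)\|_\infty)\,\|A\|_H.$$
By (F1), $V_1-V_2$ and $\mu_1-\mu_2$ are linear combinations of $r(0)$ and $r(T)$. ∎

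The constant is the same for all $T\notin E$, however close $T$ is to $E$. No Diophantine condition is needed.

### B. One initial state

**Theorem 3.** *Assume (C), let $X$ be separable, and let $T\notin E$. There is a residual set of initial states $\psi\in L^2(\Omega)$ with the following property. For every field satisfying (F1), if $\varphi(V_1,\mu_1)\psi$ and $\varphi(V_2,\mu_2)\psi$ agree up to a phase, then $V_1-V_2$ and $\mu_1-\mu_2$ are constant.*

*Proof.* We use the seminorms of case (C). Let $\mathcal P$ be the set of pairs $P=(q_1,q_2)\in W^{1,1}(0,T;X)^2$ for which $r(0)$ or $r(T)$ is not constant. Put $A_P=U_1(T)-U_2(T)$. A phase can be absorbed by adding a constant to $q_2$, so it suffices to show that $\bigcup_{P\in\mathcal P}\ker A_P$ is meagre.

Since $\mathcal P$ is a separable metric space, it is enough to find, for each $P$, a neighborhood $\mathcal N$ such that
$$\Sigma=\bigcup_{P'\in\mathcal N}\ker A_{P'}$$
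is nowhere dense.

Fix $P$, write $A=A_P$, and set
$$\delta=\bar p(A)+\limsup_{s\to0}s^{-1}p_s(\alpha_s(A)-A).$$
We have
$$\alpha_s(A)-A=is\int_0^1\alpha_{s\sigma}([H,A])\,d\sigma.\tag{14}$$
If $\delta$ were zero, (14) and Lemma 3 would show that $\gamma$ vanishes on the right side of (13). By (11) and Lemma 4, $r(0)$ and $r(T)$ would be constant. Hence $\delta>0$.

Choose $\eta>0$ with $2C_0\eta<\delta$, and choose $\mathcal N$ so that $\|A_{P'}-A\|_H\le\eta$ on $\mathcal N$. Suppose that $\overline\Sigma$ contains a ball of radius $2\rho$. We may take its center $\psi_0$ in $D(H)$. For every $n$ with $\lambda_n\ge1$, there is then an operator $A_n=A_{P'}$, with $P'\in\mathcal N$, such that
$$\|A_n\psi_0+\rho A_n\phi_n\|\le\lambda_n^{-1}.\tag{15}$$

The vectors $(H-\lambda_n)A_n\phi_n=[H,A_n]\phi_n$ are uniformly bounded. So the spectral component of $A_n\phi_n$ in $\{H\le\lambda_n/2\}$ is $O(\lambda_n^{-1})$. The vectors $HA_n\psi_0$ are also uniformly bounded. By (15), the component of $A_n\phi_n$ in $\{H>\lambda_n/2\}$ is $O(\lambda_n^{-1})$ as well. Thus $\|A_n\phi_n\|\le C/\lambda_n$.

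We have $\alpha_s(A_n)\phi_n=e^{is(H-\lambda_n)}A_n\phi_n$. Applying (14) to $A-A_n$, we obtain
$$\|A\phi_n\|\le\eta+\frac C{\lambda_n},\qquad s^{-1}\|(\alpha_s(A)-A)\phi_n\|\le\eta+\frac{2C}{s\lambda_n}.$$
For $\lambda_n\ge s^{-3/2}$, both bounds are $\eta+o(1)$. By (5), there are $O(s^{-3d/4})$ other indices, and for them both left sides are at most $\|A\|_H$. Their contribution to
$$p_s(B)^2=s^d\sum_ne^{-2s^2\lambda_n}\|B\phi_n\|^2$$
therefore tends to zero, for $B=A$ and for $B=s^{-1}(\alpha_s(A)-A)$. It follows that $\delta\le2C_0\eta$, a contradiction. ∎

The proof uses components of $\psi$ at arbitrarily high energy. It makes no assertion about a prescribed smooth state, such as the ground state.

## V. Consequence for numerical methods

In computations, the unknown pair lies in a finite-dimensional space and finitely many amplitudes are measured. Let $\mathcal F\subset X\times X$ be a finite-dimensional subspace containing no nonzero pair of constants. Given an orthonormal basis $(e_j)$ of $L^2(\Omega)$, put
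$$\varphi_N(z)=\big(\langle e_i,\varphi(z)e_j\rangle\big)_{i,j\le N},\qquad z\in\mathcal F.$$

**Corollary.** *Under the hypotheses of Theorem 2, let $\mathcal K\subset\mathcal F$ be compact. There are $N$ and $C$ such that $d\varphi_N$ is injective at every point of $\mathcal K$ and*
$$|z-z'|\le C\,|\varphi_N(z)-\varphi_N(z')|\qquad(z,z'\in\mathcal K).$$

*Proof.* The map $\varphi$ is smooth for $\|\cdot\|_H$. By Theorem 2, it is injective on $\mathcal F$ and has injective differential. Consider the quotients $(\varphi(z)-\varphi(z'))/|z-z'|$ for distinct $z,z'\in\mathcal K$, together with the operators $d\varphi(z)w$ for $z\in\mathcal K$ and $|w|=1$. They form a compact subset of $\mathcal B\setminus\{0\}$. The open sets on which the $N\times N$ block is nonzero increase and cover this subset. So one such block is bounded below on it. ∎

Thus, for exact data, the finite least-squares problem has only one zero on $\mathcal K$. Since the residual vanishes there and the Jacobian is injective, the Gauss–Newton method converges quadratically from every sufficiently close initial guess.

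## VI. Examples

### A. The exceptional times are necessary

On $(0,\pi)$, the smooth nonconstant potential
$$V(x)=-2\frac{d^2}{dx^2}\log\left(1+\int_0^x\sin^2y\,dy\right)$$
has Dirichlet spectrum $\{n^2:n\ge1\}$ [15, Ch. 5]. Its propagator is therefore the identity at every $T\in2\pi\mathbb N$. On the square $(0,\pi)^2$, separation of variables shows that the pairs $(V(x_1),x_2)$ and $(0,x_2)$ have the same propagator at these times, for every field. So uniqueness can fail at infinitely many times.

In the remaining examples $\Omega=\mathbb R/2\pi\mathbb Z$, $H=-\partial_x^2$ and $X=C(\Omega)$. This is the planar rotor.

### B. Explicit good times

For the rotor, Theorem 1 holds at every $T\notin\pi\mathbb Q$. Indeed, $\int_a^b\alpha_t(e^{ikx})\,dt$ is compact for $k\ne0$. The proof of Lemma 1 then shows that $\Gamma(T)$ is a phase plus a compact operator. Compact operators belong to $\mathcal C$, so $gU(T)-U(T)f\in\mathcal C$ implies $\alpha_T(g)-f\in\mathcal C$.

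For $A\in\mathcal C$ and $s=\pi/|\lambda_m-\lambda_n|$, we have $2|A_{mn}|\le\|\alpha_s(A)-A\|$. Hence, for $k\ne0$,
$$\hat g(k)\,e^{iT(2nk+k^2)}-\hat f(k)\to0\qquad(n\to\infty).$$
If $T\notin\pi\mathbb Q$, this forces $\hat f(k)=\hat g(k)=0$. This is the only consequence of Proposition 5 used in Theorem 1.

### C. General time-dependent potentials are not determined

Given any $T>0$, choose $m$ with $\tau=2\pi/m<T/2$, and a nonzero real $b\in C_c^\infty(0,T/2)$. The operator $e^{-i\tau H}$ commutes with $\cos mx$, because $m$ divides $(n\pm m)^2-n^2$. Therefore $b(t)\cos mx$ and $b(t-\tau)\cos mx$ have the same propagator at time $T$. In the last sentence of Theorem 1(a), "analytic" cannot be replaced by "smooth".

### D. Lipschitz stability requires different endpoint values

Let $\varepsilon\in W^{1,1}$ satisfy $\varepsilon(0)=\varepsilon(T)$, and put $e=\varepsilon-\varepsilon(0)$, extended by zero. For odd $m$, take $\mu=m^{-1}\cos mx$ and $V=-\varepsilon(0)\mu$. The transition frequencies $m(2n+m)$ all have modulus at least $m$. The Dyson series and (2) give
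$$\|\varphi(V,\mu)-\varphi(0,0)\|_H\le\frac Cm\sup_{|\omega|\ge m}\left(|\hat e(\omega)|+|\widehat{\dot e}(\omega)|\right)+\frac C{m^2}=o(1/m),$$
whereas $\operatorname{osc}\mu=2/m$. For the rotor and $T\notin E$, an absolutely continuous field therefore satisfies the estimate of Theorem 2 if and only if $\varepsilon(0)\ne\varepsilon(T)$.

## References

[1] P. Laurent, H. Rabitz, J. Salomon and G. Turinici, "Control through operators for quantum chemistry," arXiv:1203.2415.

[2] C. Le Bris, M. Mirrahimi, H. Rabitz and G. Turinici, "Hamiltonian identification for quantum systems: well-posedness and numerical approaches," *ESAIM Control Optim. Calc. Var.* 13 (2007).

[3] L. Baudouin and J.-P. Puel, "Uniqueness and stability in an inverse problem for the Schrödinger equation," *Inverse Problems* 18 (2002).

[4] P. Caro and A. Ruiz, "An inverse problem for data-driven prediction in quantum mechanics," arXiv:2302.10553.

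[5] P. Caro and A. Ruiz, "The initial-to-final-state inverse problem with unbounded potentials and Strichartz estimates," arXiv:2512.04796.

[6] M. Cañizares, P. Caro, I. Parissis and T. Zacharopoulos, "The initial-to-final-state inverse problem with time-independent potentials," arXiv:2503.06205.

[7] M. Cañizares, P. Caro, I. Parissis and T. Zacharopoulos, "The initial-to-final-state inverse problem with critically-singular potentials," arXiv:2602.12122.

[8] M. Cañizares and T. Zacharopoulos, "Stability estimates for the initial-to-final-state inverse problem," arXiv:2609.00257.

[9] Q. Jia, "Determining potentials from the scattering map of the time-dependent Schrödinger equation," arXiv:2606.26581.

[10] R. Kohn and M. Vogelius, "Determining conductivity by boundary measurements," *Comm. Pure Appl. Math.* 37 (1984).

[11] H. G. Eggleston, "Sets of fractional dimensions which occur in some problems of number theory," *Proc. London Math. Soc.* 54 (1952).

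[12] T. Helin, M. Lassas and L. Oksanen, "An inverse problem for the wave equation with one measurement and the pseudorandom source," *Anal. PDE* 5 (2012).

[13] R. S. Phillips, "Perturbation theory for semi-groups of linear operators," *Trans. Amer. Math. Soc.* 74 (1953).

[14] W. O. Amrein, A. Boutet de Monvel and V. Georgescu, *$C_0$-Groups, Commutator Methods and Spectral Theory of N-Body Hamiltonians*, Birkhäuser, 1996.

[15] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*, Academic Press, 1987.
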